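# On the Attainable Convergence Curves of GMRES with Invariant-Subspace Deflation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider unrestarted GMRES with deflation of exact invariant subspaces, in exact arithmetic. The residual norms of this method cannot grow when an iteration is added or when the deflation subspace is extended. A chain of nested invariant subspaces therefore produces a table of residual norms that is monotone in both directions. We ask which tables occur, and what they reveal about the eigenvalues.

This paper gives a complete answer for nested subspaces. A monotone table occurs if and only if each deflation vector advances termination by at most one iteration, the fully deflated residual vanishes, and every plateau of equal positive entries is a rectangle. Every such table occurs for any nonzero eigenvalues, deflated in any order. For subspaces that are not nested, the eigenvalues do matter. If they are distinct and GMRES needs all $N$ iterations, the curves for two competing eigenvectors obey a triangle inequality involving the two eigenvalues. Moreover, for almost every complex system of order $N\ge 8$, the curves for one and two deflated eigenvectors determine the spectrum up to scaling and conjugation.

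## 1 Introduction

Let a linear system

$$Ax=b,\qquad A\in\mathbb C^{N\times N}\ \text{nonsingular},\quad 0\ne b\in\mathbb C^N, \tag{1}$$

be solved by GMRES [11]. A common remedy for slow convergence is to project out an invariant subspace that belongs to a few unfavorable eigenvalues. The resulting method is called deflated GMRES (D-GMRES), see [5] for a general framework.

Yeung, Tang and Vuik [13] analyzed D-GMRES with exact invariant subspaces. They proved that it does not break down, that its residual norms never exceed those of GMRES, and that they do not increase when the subspace is extended. Their experiments show families of ordered convergence curves, one for each number of deflation vectors, and compare different selections of eigenvalues. This raises a question. Is the ordering the only relation between these curves, and how much of such a picture is due to the eigenvalues?

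For a single curve, the answer is classical. Greenbaum, Pták and Strakoš [6] showed that every nonincreasing curve occurs with every nonzero spectrum. The corresponding systems are parametrized in [1]. The result has been extended to Ritz values [3], early termination [4], restarting [12], and block methods [8]. It is remarked in [12] that such results make it hard to justify deflating the smallest eigenvalues, but no deflated curves are prescribed there. The closest work is that of Matalon and Spillane [10], who prescribe several curves at once by choosing a separate inner product for each. That freedom is absent in deflation: consecutive curves differ by the projection of a single vector, which must extend an invariant subspace. To the best of our knowledge, the curves that can occur together have not been determined, even for one deflation vector.

The aim of this paper is to determine them. For nested subspaces, all curves can be prescribed at once, together with the ordered spectrum, subject to the conditions of Definition 3.2. One of these conditions, on plateaus, is not a consequence of monotonicity. The theorem of [6] is the first row of this result. For strictly decreasing tables of full length, we also find all systems that produce the table. For subspaces that are not nested, the independence of the spectrum fails, and we show how it fails in the final iterations.

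The paper is organized as follows. Section 2 fixes the notation, and Section 3 derives the necessary conditions. In Section 4, we prove that they are sufficient and parametrize the solutions. Section 5 treats subspaces that are not nested, and Section 6 treats real systems. Examples are given in Section 7, and conclusions in Section 8.

## 2 Problem Definition

We work in exact arithmetic without restarts, and take $x_0=0$ without loss of generality. The norm is Euclidean, and $\mathcal P_m$ denotes the polynomials of degree at most $m$. We write

$$\mathcal F_0=\{0\},\qquad \mathcal F_m=A\mathcal K_m(A,b)=\operatorname{span}\{Ab,\dots,A^mb\}.$$

Let the columns of $Z$ be a basis of an $A$-invariant subspace $\mathcal Z$. D-GMRES is GMRES applied to $PAx=Pb$, where $P=I-AZ(Z^HAZ)^{-1}Z^H$. The following facts are known.

**Proposition 2.1** (see [13, Lemma 4.1 and Theorem 4.4]) *The matrix $P$ is the orthogonal projector onto $\mathcal Z^\perp$, the equality $PAP=PA$ holds, and GMRES finds a solution of $PAx=Pb$.*

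Hence, the residual norm of D-GMRES at iteration $m$ is

$$\rho_m(\mathcal Z)=\min_{p\in\mathcal P_m,\ p(0)=1}\|Pp(A)b\|=\operatorname{dist}(b,\mathcal Z+\mathcal F_m). \tag{2}$$

Let $g(\mathcal Z)$ be the first $m$ with $\rho_m(\mathcal Z)=0$, and let $\mathcal K$ be the full Krylov subspace of $b$. The map induced by $A$ on $\mathbb C^N/\mathcal Z$ is nonsingular, so $g(\mathcal Z)$ is the dimension of the Krylov subspace of $b$ in this quotient. Therefore,

$$g(\mathcal Z)=\dim(\mathcal Z+\mathcal K)-\dim\mathcal Z,\qquad \dim(\mathcal Z+\mathcal F_m)=\dim\mathcal Z+m\quad\text{for } m\le g(\mathcal Z). \tag{3}$$

A *flag* is a sequence $\mathcal Z_0\subset\mathcal Z_1\subset\dots\subset\mathcal Z_N$ with $\dim\mathcal Z_k=k$. If the flag is $A$-invariant, then $A$ acts on $\mathcal Z_k/\mathcal Z_{k-1}$ as an eigenvalue $\lambda_k$, which is the $k$-th eigenvalue to be deflated. The *deflation table* and its *termination indices* are

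$$f_{k,m}=\rho_m(\mathcal Z_k),\qquad g_k=g(\mathcal Z_k),\qquad 0\le k\le N,\quad m\ge0.$$

Row $0$ is the convergence curve of GMRES. Any nested family of invariant subspaces can be refined to an invariant flag, so there is no loss in considering flags only.

## 3 Constraints on Deflated GMRES Residuals

By (2), the table is nonincreasing in both indices; this is [13, Theorem 5.4] together with the optimality of GMRES. By (3), we have $g_N=0$ and $g_{k-1}-g_k\in\{0,1\}$. There is one further constraint.

**Lemma 3.1** *Suppose that $f_{k-1,m}=f_{k,m-1}>0$ in a deflation table. Then $f_{k-1,m-1}$ equals this value if and only if $f_{k,m}$ does.*

*Proof.* Set $\mathcal X_0=\mathcal Z_{k-1}+\mathcal F_{m-1}$, $\mathcal X_1=\mathcal Z_{k-1}+\mathcal F_m$ and $\mathcal X_2=\mathcal Z_k+\mathcal F_{m-1}$. Note that two nested subspaces have the same distance to $b$ only if the orthogonal projections of $b$ onto them coincide.

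If $f_{k-1,m-1}$ has the common value, then the residual for $\mathcal X_0$ is orthogonal to $\mathcal X_1$ and $\mathcal X_2$. It is therefore also the residual for $\mathcal X_1+\mathcal X_2=\mathcal Z_k+\mathcal F_m$.

If $f_{k,m}$ has the common value, then the projection of $b$ onto $\mathcal X_1+\mathcal X_2$ lies in $\mathcal X_1\cap\mathcal X_2$. Since $m<g_k$, the sum $\mathcal Z_k+\mathcal F_m$ is direct by (3). Hence $\mathcal X_1\cap\mathcal X_2=\mathcal X_0$, and $f_{k-1,m-1}=f_{k,m}$. ■

In a monotone $2\times2$ block, equality of the upper left and lower right entries forces all four entries to be equal. Thus, every deflation table is admissible in the following sense.

**Definition 3.2** *A nonnegative array $(f_{k,m})$, $0\le k\le N$, $m\ge0$, with $f_{0,0}>0$ is admissible of order $N$ if*

- *(C1) it is nonincreasing in $k$ and in $m$;*
- *(C2) each row $k$ has a first zero, at $m=g_k$, where $g_N=0$ and $g_{k-1}-g_k\in\{0,1\}$;*
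- *(C3) no positive number occurs exactly three times in a $2\times2$ block of adjacent entries.*

**Remark 3.3** A *plateau* is a maximal set of equal positive entries that is connected through horizontal and vertical neighbors. Condition (C3) says that every plateau is a rectangle. Indeed, if a plateau contains a rectangle and one adjacent entry, then (C3) adds the whole adjacent side. The converse is clear. This resembles the block structure of the Padé table.

## 4 Prescribing Deflated GMRES Residuals

In this section, we show that every admissible array is a deflation table. As in [6], the subspaces are constructed first and the matrix afterwards.

We call $\mathcal F_0\subset\dots\subset\mathcal F_g$ a *chain of length $g$ for $b$* if $\dim\mathcal F_m=m$ and $g$ is the first index with $b\in\mathcal F_g$. We set $\mathcal F_m=\mathcal F_g$ for $m>g$. By (3), the subspaces $A\mathcal K_m(A,b)$ form such a chain.

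### 4.1 From Subspaces to a Matrix

Let a flag and a chain of length $g\ge1$ for $b$ be given, with no matrix involved. Define $g_k=\min\{m: b\in\mathcal Z_k+\mathcal F_m\}$, and assume that $g_{k-1}-g_k\in\{0,1\}$ for all $k$. Let $k_1<\dots<k_g$ be the indices at which $g_k$ drops, so that $g_{k_j}=g-j$.

**Lemma 4.1** *There is a basis $w_1,\dots,w_N$ of $\mathbb C^N$ such that, for $k\le N$ and $m\le g$,*

$$\mathcal Z_k=\operatorname{span}\{w_1,\dots,w_k\},\qquad \mathcal F_m=\operatorname{span}\{w_{k_j}: j>g-m\},\qquad b=\sum_{j=1}^g w_{k_j}.$$

*Proof.* For $1\le j\le g$, write $b=c_j+d_j$ with $c_j\in\mathcal Z_{k_j}$ and $d_j\in\mathcal F_{g-j}$. Set $c_0=0$ and $d_0=b$. The minimality of the indices $g_k$ gives $c_j\notin\mathcal Z_{k_j-1}$ and $d_{j-1}\notin\mathcal F_{g-j}$. Therefore,

$$w_{k_j}\equiv c_j-c_{j-1}=d_{j-1}-d_j$$

lies in $\mathcal Z_{k_j}\setminus\mathcal Z_{k_j-1}$ and in $\mathcal F_{g-j+1}\setminus\mathcal F_{g-j}$. These vectors sum to $c_g=b$. For every other index $k$, choose any $w_k\in\mathcal Z_k\setminus\mathcal Z_{k-1}$. ■

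**Lemma 4.2** *For any nonzero $\lambda_1,\dots,\lambda_N$, there is a matrix $A$ that leaves the flag invariant, acts on $\mathcal Z_k/\mathcal Z_{k-1}$ as $\lambda_k$, and satisfies $A\mathcal K_m(A,b)=\mathcal F_m$ for all $m$. If $g=N$, then $A$ is unique.*

*Proof.* The vectors $c_j=w_{k_1}+\dots+w_{k_j}$ and the remaining $w_k$ form a basis adapted to the flag. Define

$$Ac_j=\lambda_{k_j}(c_j-c_{j-1})=\lambda_{k_j}w_{k_j},\qquad Aw_k=\lambda_kw_k\quad\text{for } k\notin\{k_1,\dots,k_g\}. \tag{4}$$

In this basis, $A$ is upper triangular with diagonal $\lambda_1,\dots,\lambda_N$. Since $b=c_g$, induction gives $\mathcal K_m(A,b)=\operatorname{span}\{c_j:j>g-m\}$ for $m\le g$. The image of this subspace is $\mathcal F_m$.

Now let $g=N$, and let $A$ be any matrix with the stated properties. Then $c_j\in\operatorname{span}\{b\}+\mathcal F_{N-j}=\mathcal K_{N-j+1}(A,b)$. Hence, $Ac_j\in\mathcal F_{N-j+1}\cap\mathcal Z_j=\operatorname{span}\{w_j\}$. The action on $\mathcal Z_j/\mathcal Z_{j-1}$ then forces (4). ■

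### 4.2 Adding One Deflation Vector

It remains to construct the subspaces. We first compute one $2\times2$ block of the table. The formula is the classical one for a multiple correlation with two regressors.

**Lemma 4.3** *Let $\mathcal X$ be a subspace with $f=\operatorname{dist}(b,\mathcal X)>0$, and let $q$ be the normalized component of $b$ orthogonal to $\mathcal X$. Let $u,\hat u$ be unit vectors orthogonal to $\mathcal X$ and $b$. Set $\gamma=u^H\hat u$, $v=sq+u$ and $z=tq+\hat u$, with scalars $s,t$. Then,*

$$\frac{f^2}{\operatorname{dist}(b,\mathcal X+\operatorname{span}\{v\})^2}=1+|s|^2, \tag{5}$$

*and, if $|\gamma|<1$,*

$$\frac{f^2}{\operatorname{dist}(b,\mathcal X+\operatorname{span}\{v,z\})^2}=1+\Phi(\gamma),\qquad \Phi(\gamma)\equiv|s|^2+\frac{|t-s\gamma|^2}{1-|\gamma|^2}. \tag{6}$$

*If $|\gamma|=1$, then $b\in\mathcal X+\operatorname{span}\{v,z\}$ if and only if $t\ne s\gamma$.*

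*Proof.* The orthogonal complement of $v$ in $\operatorname{span}\{q,u\}$ is spanned by $q-\bar su$, which gives (5). Next,

$$z-\gamma v=(t-s\gamma)q+(\hat u-\gamma u),$$

where $\hat u-\gamma u$ is orthogonal to $u$ and has norm $(1-|\gamma|^2)^{1/2}$. This settles the case $|\gamma|=1$. If $|\gamma|<1$, division by this norm gives a vector $t'q+u'$ with $u,u'$ orthonormal. The complement of $\operatorname{span}\{v,z\}$ in $\operatorname{span}\{q,u,u'\}$ is spanned by $q-\bar su-\bar t'u'$, and (6) follows. ■

**Lemma 4.4** *Let $D\ge\max\{|s|^2,|t|^2\}$. Suppose that $|s|\ne|t|$, or $0<|s|^2=|t|^2<D$, or $s=t=D=0$. Then $\Phi(\gamma)=D$ has a solution with $|\gamma|<1$, which can be chosen real if $s$ and $t$ are real. If $D>\max\{|s|^2,|t|^2\}$, the solutions form the circle*

$$\Big|\gamma-\frac{\bar st}{D}\Big|^2=\Big(1-\frac{|s|^2}{D}\Big)\Big(1-\frac{|t|^2}{D}\Big), \tag{7}$$

*from which the point $t/s$ is removed when $|s|=|t|$.*

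*Proof.* If $D=0$, take $\gamma=0$. Otherwise, expansion shows that (7) is equivalent to

$$(D-|s|^2)(1-|\gamma|^2)=|t-s\gamma|^2,$$

which for $|\gamma|<1$ is the equation $\Phi(\gamma)=D$. If $D=\max\{|s|^2,|t|^2\}$, then $|s|\ne|t|$, and (7) is the single point $\bar st/D$ of modulus less than one. If $D$ is larger, the last display shows that $|\gamma|\le1$ on the circle, with equality only if $t=s\gamma$. This happens precisely when $|s|=|t|$ and $\gamma=t/s$. For real $s,t$, the circle has two real points, and at most one is removed. ■

We now prescribe a whole row. The parameters $\gamma_m$ below are partial correlations, or Schur parameters. Their use as independent coordinates is standard for positive-definite matrices, see [2, 7].

**Lemma 4.5** *Let $\mathcal H$ be a subspace that contains a chain of length $n\ge1$ for $b$, and set $f_m=\operatorname{dist}(b,\mathcal F_m)$. Let $(h_m)$ be a nonnegative sequence whose first zero is at $n'\in\{n-1,n\}$, where $n'<\dim\mathcal H$. Suppose that the array with rows $(f_m)$ and $(h_m)$ satisfies (C1) and (C3). Then there is a unit vector $z\in\mathcal H$ with*

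$$\operatorname{dist}(b,\operatorname{span}\{z\}+\mathcal F_m)=h_m\qquad\text{for all } m. \tag{8}$$

*Moreover, the projections of $\mathcal F_0,\dots,\mathcal F_{n'}$ onto $z^\perp$ form a chain of length $n'$ for the projection of $b$. If $n'=n$, then $z\notin\mathcal F_n$.*

*Proof.* Set $\mathcal Y_m=\mathcal F_m+\operatorname{span}\{b\}$ for $m\le n-1$, so that $\mathcal Y_{n-1}=\mathcal F_n$. Choose orthonormal vectors $u_0=b/f_0,u_1,\dots,u_{n-1}$ with $\mathcal Y_m=\operatorname{span}\{u_0,\dots,u_m\}$. If $n'=n$, add a unit vector $u_n\in\mathcal H$ orthogonal to them. We seek

$$z=\sum_{m=0}^{n'}\gamma_m\tau_{m-1}u_m,\qquad \tau_{-1}=1,\quad \tau_m=\tau_{m-1}\sqrt{1-|\gamma_m|^2}, \tag{9}$$

with $|\gamma_m|<1$ for $m<n'$ and $|\gamma_{n'}|=1$. For any such parameters, $\|z\|=1$ and $\operatorname{dist}(z,\mathcal Y_m)=\tau_m>0$ for $m<n'$. The choice $\gamma_0=(1-h_0^2/f_0^2)^{1/2}$ gives (8) for $m=0$.

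Let $1\le m\le n-1$, and suppose that $\gamma_0,\dots,\gamma_{m-1}$ have been chosen so that (8) holds up to $m-1$. Let $q$ be the normalized component of $b$ orthogonal to $\mathcal F_{m-1}$. Then $\mathcal F_m=\mathcal F_{m-1}+\operatorname{span}\{sq+u_m\}$ for some $s$. Modulo $\mathcal F_{m-1}$, we also have

$$z/\tau_{m-1}=tq+\hat u,$$

where $\hat u$ is a unit vector orthogonal to $\mathcal Y_{m-1}$ with $u_m^H\hat u=\gamma_m$. The scalar $t$ depends only on $\gamma_0,\dots,\gamma_{m-1}$. By (5),

$$|s|^2=\frac{f_{m-1}^2}{f_m^2}-1,\qquad |t|^2=\frac{f_{m-1}^2}{h_{m-1}^2}-1. \tag{10}$$

If $m<n'$, set $D=f_{m-1}^2/h_m^2-1$. Conditions (C1) and (C3) are exactly the hypotheses of Lemma 4.4. That lemma provides $\gamma_m$, and (6) gives (8) for $m$, regardless of the later parameters.

If $m=n'=n-1$, then $h_m=0$, and (C3) excludes $s=t=0$. Hence, one of $\gamma_m=\pm1$ satisfies $t\ne s\gamma_m$, and Lemma 4.3 gives (8).

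Finally, if $n'=n$, take $\gamma_n=1$. For $m\ge n$, both sides of (8) vanish.

For $n'\ge1$, we have $z\notin\mathcal Y_{n'-1}$. So the projection preserves the dimension of $\mathcal F_m$ for $m<n'$. Together with $h_{n'-1}>0=h_{n'}$, this proves the remaining claims. For $n'=0$, they are trivial. ■

### 4.3 Characterization of Deflation Tables

Let an admissible array be given. By (C2), we have $g_k\le N-k$. Row $0$ is realized, as in [6], by

$$\mathcal F_m=\operatorname{span}\{e_1,\dots,e_m\}\quad(m\le g_0),\qquad b=\sum_{m=1}^{g_0}\big(f_{0,m-1}^2-f_{0,m}^2\big)^{1/2}e_m. \tag{11}$$

Suppose that $\mathcal Z_{k-1}$ realizes row $k-1$, and that the projections of $\mathcal F_0,\dots,\mathcal F_{g_{k-1}}$ onto $\mathcal H=\mathcal Z_{k-1}^\perp$ form a chain for the projection of $b$. If $g_{k-1}=0$, take any unit vector $z\in\mathcal H$. Otherwise, apply Lemma 4.5 to this chain with $h_m=f_{k,m}$, which is allowed since $g_k\le N-k<\dim\mathcal H$. In both cases, $\mathcal Z_k=\mathcal Z_{k-1}+\operatorname{span}\{z\}$ realizes row $k$, and the induction continues.

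We obtain a flag with $\operatorname{dist}(b,\mathcal Z_k+\mathcal F_m)=f_{k,m}$ for all $k$ and $m$. Lemma 4.2 then supplies the matrix. Together with Section 3, this proves the main result.

**Theorem 4.6** *Let $\lambda_1,\dots,\lambda_N$ be any nonzero complex numbers, not necessarily distinct. An array is the deflation table of some system (1), for an invariant flag that deflates $\lambda_1,\dots,\lambda_N$ in this order, if and only if it is admissible of order $N$.*

Thus, a deflation table carries no information on the eigenvalues or on the order in which they are removed. The next result shows that any given system can be transformed to any table with its termination indices. For row $0$ alone, this is [10, Theorem 10].

**Corollary 4.7** *Let a system (1) and an invariant flag be given. For every admissible array with the same termination indices, there is a nonsingular $T$ such that the array is the deflation table of $(TAT^{-1},Tb)$ for the flag $(T\mathcal Z_k)$.*

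*Proof.* Apply Lemma 4.1 to the given system and to a system that realizes the array. The indices $k_j$ agree. Let $T$ map the first basis to the second, and use (2). ■

The construction also yields all solutions. We call a table *strict* if $g_0=N$ and every positive entry exceeds its neighbors to the right and below. Two systems with flags are *equivalent* if they differ by a unitary change of coordinates.

**Theorem 4.8** *Fix a strict admissible table and nonzero $\lambda_1,\dots,\lambda_N$. The equivalence classes of systems and flags with these data correspond one-to-one to the choices of $N(N-1)/2$ parameters $\gamma_{k,m}$, where $k,m\ge1$ and $k+m\le N$. The parameters are chosen successively. Each ranges over a circle of positive radius, determined by the table and the earlier choices, from which one point is removed precisely when $f_{k-1,m}=f_{k,m-1}$.*

*Proof.* All coordinates of $b$ in (11) are positive. Hence, each class has exactly one member of the form (11). By Lemma 4.2, this member is determined by its flag, that is, by the successive lines $\operatorname{span}\{z\}=\mathcal Z_k\cap\mathcal Z_{k-1}^\perp$.

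At stage $k$, we have $n=\dim\mathcal H=N-k+1$ and $n'=n-1$. There is no choice if $n=1$. Otherwise, (3) shows that $\mathcal Z_k+\mathcal F_{n-2}+\operatorname{span}\{b\}=\mathbb C^N$, so $z\notin\mathcal Y_{n-2}$. Therefore, every possible unit vector $z$ has the form (9). Strictness gives $\gamma_0\ne0$, so the normalization $\gamma_0>0$ selects one vector on each line.

By Lemmas 4.3 and 4.4, row $k$ is realized if and only if $\gamma_0$ has its prescribed value, $\gamma_m$ solves $\Phi(\gamma_m)=D$ for $1\le m<n-1$, and $\gamma_{n-1}$ is unimodular with $t\ne s\gamma_{n-1}$. In each of the last two cases, the solution set is a circle, punctured precisely when $|s|=|t|$. By (10), this means $f_{k-1,m}=f_{k,m-1}$. ■

## 5 Deflated GMRES for Non-Nested Subspaces

In practice, one compares subspaces that are not nested, for example those of the smallest and the largest eigenvalues. Section 5.1 shows that the early iterations remain free of spectral information. Sections 5.2 and 5.3 show that the last ones do not.

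Let $\chi$ be the characteristic polynomial of $A$. If the eigenvalues are distinct, $v_i$ denotes an eigenvector for $\lambda_i$, and $\mathcal Z_S=\operatorname{span}\{v_i:i\in S\}$.

### 5.1 Comparison of Selection Strategies

Strategies that select different eigenvalues can be prescribed independently until the last $d$ iterations, where $d$ is the total number of eigenvalues involved.

**Theorem 5.1** *Let $\lambda_1,\dots,\lambda_N$ be distinct and nonzero. Choose disjoint ordered lists of them, with lengths $d_1,\dots,d_p$ and total length $d<N$, and set $M=N-d-1$. For each list $i$, let $f^{(i)}_{k,m}$, $0\le k\le d_i$, $0\le m\le M$, be a positive array that satisfies (C1) and (C3). Suppose that all arrays have the same row $0$. Then there is one system with these eigenvalues in which deflating the first $k$ eigenvalues of list $i$ gives the residual norms $f^{(i)}_{k,m}$, for all $i$, $k$ and $m\le M$.*

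*Proof.* Extend the arrays by zeros for $m>M$. Realize row $0$ by (11) in $\mathcal Y=\mathcal F_{M+1}$, and decompose $\mathbb C^N=\mathcal Y\oplus\mathcal E_1\oplus\dots\oplus\mathcal E_p$ with $\dim\mathcal E_i=d_i$.

Inside $\mathcal Y\oplus\mathcal E_i$, apply Lemma 4.5 successively $d_i$ times with $n=n'=M+1$, as in Section 4.3. This gives vectors $z^{(i)}_1,\dots,z^{(i)}_{d_i}$ that realize array $i$. By the last claim of that lemma, they span a complement of $\mathcal Y$ in $\mathcal Y\oplus\mathcal E_i$. Hence, $b,e_1,\dots,e_M$ and all $z^{(i)}_k$ form a basis of $\mathbb C^N$.

Let $\Lambda=\operatorname{diag}\{\lambda_1,\dots,\lambda_N\}$, and let $\mathbf 1$ be the vector of ones. The vectors $\mathbf 1,\Lambda\mathbf 1,\dots,\Lambda^M\mathbf 1$ and the $d$ coordinate vectors of the listed eigenvalues form another basis, since the remaining $M+1$ rows are a nonsingular Vandermonde matrix. Let $T$ map the latter basis to the former, in the corresponding order. Then $A=T\Lambda T^{-1}$ satisfies $A^mb=e_m$ for $1\le m\le M$, and has the $z^{(i)}_k$ as the required eigenvectors. ■

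At the other extreme, the selection can be irrelevant.

**Theorem 5.2** *Let $N\ge2$, and let $(f_{k,m})$ be admissible of order $N-1$ with $g_0=N-1$. For any nonzero $\lambda_1,\dots,\lambda_N$ and any $\varepsilon>0$, there is a system of order $N$ with these eigenvalues such that every invariant subspace $\mathcal Z$ of dimension $k<N$ satisfies $|\rho_m(\mathcal Z)-f_{k,m}|<\varepsilon$ for all $m$.*

*Proof.* Realize the array in $\mathbb C^{N-1}\subset\mathbb C^N$, and let $w_1,\dots,w_{N-1}$ be the basis from Lemma 4.1. Set $b=\sum_jw_j+\frac\varepsilon2e_N$. For $\theta>0$, define $A$ by its characteristic polynomial $\chi(x)=\prod_i(x-\lambda_i)$ and by

$$A^mb=\theta^mw_{N-m},\qquad 1\le m\le N-1.$$

The vector $b$ is cyclic. Therefore, the invariant subspaces of dimension $k\ge1$ are the finitely many spaces $\psi(A)\mathcal K_k(A,b)$, where $\psi$ is a monic divisor of $\chi$ of degree $N-k$. As $\theta\to\infty$,

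$$\theta^{-(N-k+j)}A^j\psi(A)b\to w_{k-j},\qquad 0\le j<k<N.$$

If $k+m<N$, these limits and $w_{N-m},\dots,w_{N-1}$ are linearly independent. Hence, $\rho_m(\mathcal Z)\to(f_{k,m}^2+\varepsilon^2/4)^{1/2}$, and the same holds for $k=0$. If $k+m\ge N$, both $\rho_m(\mathcal Z)$ and $f_{k,m}$ vanish. A large $\theta$ gives the result. ■

### 5.2 Two Competing Eigenvectors

The following assumption holds for the systems in the rest of Section 5.

**Assumption 5.3** *The eigenvalues of $A$ are distinct, $N\ge2$, and GMRES needs $N$ iterations. Equivalently, after scaling the eigenvectors, $A=V\Lambda V^{-1}$ with distinct eigenvalues and $b=V\mathbf 1$.*

By (3), we then have $g(\mathcal Z_S)=N-|S|$. Let $f_m$ be the GMRES curve, and set $h^{(i)}_m=\rho_m(\mathcal Z_{\{i\}})$ for $i=1,2$. Define

$$\sigma_0=\Big(\frac{f_{N-2}^2}{f_{N-1}^2}-1\Big)^{1/2},\qquad \sigma_i=\Big(\frac{f_{N-2}^2}{(h^{(i)}_{N-2})^2}-1\Big)^{1/2}. \tag{12}$$

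At iteration $N-2$, the number $\sigma_0$ measures the gain from one more iteration, and $\sigma_i$ the gain from deflating $v_i$.

Let $q$ be the normalized GMRES residual at iteration $N-2$, and let $u$ be a unit vector orthogonal to $\mathcal K_{N-1}(A,b)$. Modulo $\mathcal F_{N-2}$, we have $b=f_{N-2}\,q$ and $A^{N-1}b=\eta(sq+u)$ for some $s$ and some $\eta\ne0$. The polynomial $\chi_i(x)=\chi(x)/(x-\lambda_i)$ is monic of degree $N-1$, with $\chi_i(0)=-\chi(0)/\lambda_i$, and $\chi_i(A)b$ is an eigenvector for $\lambda_i$. Modulo $\mathcal F_{N-2}$, this gives

$$\chi_i(A)b=\eta(t_iq+u),\qquad t_i=s+\frac{\beta}{\lambda_i},\qquad \beta=-\frac{\chi(0)f_{N-2}}{\eta}\ne0. \tag{13}$$

Consequently, (5) yields

$$\sigma_0=|s|,\qquad \sigma_1=|s+\beta/\lambda_1|,\qquad \sigma_2=|s+\beta/\lambda_2|. \tag{14}$$

For strictly decreasing and strictly ordered curves, this is the only relation between the three curves and the spectrum.

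**Theorem 5.4** *Let $\lambda_1,\dots,\lambda_N$ be distinct and nonzero.*

*(a) Under Assumption 5.3, Eq. (14) holds for some $s\in\mathbb C$ and $\beta\ne0$. In particular, each of the numbers*

$$|\lambda_1|\,\sigma_1,\qquad|\lambda_2|\,\sigma_2,\qquad|\lambda_1-\lambda_2|\,\sigma_0 \tag{15}$$

*is at most the sum of the other two.*

*(b) Conversely, let $(f_m)_{m=0}^{N-1}$ and $(h^{(i)}_m)_{m=0}^{N-2}$, $i=1,2$, be positive and strictly decreasing, with $h^{(i)}_m<f_m$. If (14) holds for some $s\in\mathbb C$ and $\beta\ne0$, then these are the three curves of a complex system with the given eigenvalues. This applies, in particular, if the numbers (15) satisfy the strict triangle inequalities.*

*Proof.* Part (a) follows from (14) and the identity $\lambda_1t_1-\lambda_2t_2=(\lambda_1-\lambda_2)s$.

If the strict triangle inequalities hold, fix $s=\sigma_0$. The identity then has two solutions $(t_1,t_2)$ with $|t_i|=\sigma_i$, which correspond to mirror images of a triangle. For at least one of them, $\beta=\lambda_1(t_1-s)=\lambda_2(t_2-s)$ is nonzero. So it suffices to prove Part (b) under (14).

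Realize $(f_m)$ by (11). We use the notation of Lemma 4.5 with $n=N$ and $n'=N-1$, and set $\mathcal Y_{-1}=\{0\}$ and $\mathcal Y_{N-1}=\mathbb C^N$. Let $q$ be the normalized component of $b$ orthogonal to $\mathcal F_{N-2}$. After multiplying $s$ and $\beta$ by a common unimodular number, we may assume that

$$\mathcal F_{N-1}=\mathcal F_{N-2}+\operatorname{span}\{sq+u_{N-1}\}.$$

Set $t_i=s+\beta/\lambda_i$. For $i=1,2$, construct a vector (9) for the curve $h^{(i)}$, and scale it to a vector $z_i$ with $u_{N-1}^Hz_i=1$. Modulo $\mathcal F_{N-2}$, we have $z_i=(t/\gamma_{N-1})q+u_{N-1}$, where $|t|=\sigma_i$. We choose the unimodular $\gamma_{N-1}$ so that $t/\gamma_{N-1}=t_i$. This choice is allowed, since $t_i\ne s$.

We can also arrange that

$$z_1-z_2\in\mathcal Y_{N-2}\setminus\mathcal Y_{N-3}. \tag{16}$$

For $N=2$, this follows from $t_1\ne t_2$. For $N\ge3$, Eq. (9) gives $|u_{N-2}^Hz_i|=|\gamma_{N-2}|/(1-|\gamma_{N-2}|^2)^{1/2}$. By strictness, the circle (7) for $\gamma_{N-2}$ has a positive radius and a nonzero center. So these moduli can be made different for $i=1,2$.

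Let $\eta=-\chi(0)f_{N-2}/\beta$, where $\chi(x)=\prod_j(x-\lambda_j)$. The monomials of degree at most $N-3$ and $\chi_1,\chi_2$ form a basis of $\mathcal P_{N-1}$, because $\chi_1-\chi_2$ has degree $N-2$. Define a linear map $T:\mathcal P_{N-1}\to\mathbb C^N$ by sending these monomials to $b,e_1,\dots,e_{N-3}$, in order, and by $T\chi_i=\eta z_i$. By (16), $T\mathcal P_m=\mathcal Y_m$ for all $m\le N-1$.

Let $\varphi$ be the linear functional with kernel $\mathcal F_{N-1}$ and $\varphi(b)=1$. Then,

$$\varphi(T\chi_i)=\eta\,\frac{t_i-s}{f_{N-2}}=-\frac{\chi(0)}{\lambda_i}=\chi_i(0).$$

Hence, $\varphi(Tp)=p(0)$ on a basis, and so for all $p\in\mathcal P_{N-1}$. It follows that $T1=b$ and $T(x\mathcal P_{m-1})=\mathcal Y_m\cap\ker\varphi=\mathcal F_m$.

Finally, let $A$ be multiplication by $x$ modulo $\chi$, transferred to $\mathbb C^N$ by $T$. This matrix has the given eigenvalues, and satisfies $Az_i=\lambda_iz_i$ and $A\mathcal K_m(A,b)=\mathcal F_m$. ■

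**Remark 5.5** Eq. (14) implies

$$|\sigma_2-\sigma_0|\le\Big|\frac{\lambda_1}{\lambda_2}\Big|\,(\sigma_1+\sigma_0).$$

Suppose that $|\lambda_1|\ll|\lambda_2|$. At iteration $N-2$, deflating the large eigenvalue is then worth about one iteration, unless deflating the small one is worth much more. No condition number enters this statement.

### 5.3 Recovering the Spectrum

The curves do not change when $A$ is multiplied by a nonzero scalar, or when the system is conjugated. We show that these are typically the only changes of the spectrum that go unnoticed.

Define $y$ by $y^Hb=1$ and $y^HA^jb=0$ for $1\le j\le N-1$. For $|S|<N$, the row vector $y^H\prod_{i\in S}(I-A/\lambda_i)$ vanishes on the hyperplane $\mathcal Z_S+\mathcal F_{N-1-|S|}$ and takes the value $1$ at $b$. Hence, the last nonzero residual norm is

$$\rho_{N-1-|S|}(\mathcal Z_S)=\Big\|y^H\prod_{i\in S}(I-A/\lambda_i)\Big\|^{-1}. \tag{17}$$

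For $S=\emptyset$, this is a familiar formula for the next-to-last GMRES residual, cf. [9].

We have $y^H=\omega^TV^{-1}$, where $\omega_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)\ne0$. Thus, for fixed eigenvalues and varying $V$, the rows $y^H,y^HA,\dots,y^HA^{N-1}$ run through all bases.

**Theorem 5.6** *Let $N\ge8$. For Lebesgue-almost all complex $(V,\lambda_1,\dots,\lambda_N)$, the system $A=V\Lambda V^{-1}$, $b=V\mathbf 1$ has the following property. Let another system of order $N$ satisfy Assumption 5.3, with eigenvalues $\tilde\lambda_1,\dots,\tilde\lambda_N$. Suppose that it has the same last nonzero residual norms for all index sets $S$ with $|S|\in\{1,2\}$. Then there is a $c\ne0$ such that $\tilde\lambda_i=c\lambda_i$ for all $i$, or $\tilde\lambda_i=c\bar\lambda_i$ for all $i$.*

*Proof.* Set $\xi_0=0$, $\xi_i=1/\lambda_i$, and $\nu(\xi)=(1,\operatorname{Re}\xi,\operatorname{Im}\xi,|\xi|^2)^T$. There is a real symmetric $4\times4$ matrix $G$ with

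$$\|y^H(I-\xi A)(I-\xi'A)\|^2=\nu(\xi)^TG\,\nu(\xi').$$

The quadratic form $Q(\nu)=\nu_2^2+\nu_3^2-\nu_1\nu_4$ vanishes at every $\nu(\xi)$. We claim that the following hold almost everywhere:

1. $G$ is nonsingular;
2. any four of $\nu(\xi_0),\dots,\nu(\xi_N)$ are linearly independent;
3. every quadratic form that vanishes at all $\nu(\xi_i)$ is a multiple of $Q$.

For fixed eigenvalues, $\det G$ is a real polynomial in the real and imaginary parts of $V^{-1}$. If $y^H,y^HA,y^HA^2$ are orthogonal with squared norms $2,1,1$, then the displayed function is $2+|\xi+\xi'|^2+|\xi\xi'|^2$, and $\det G=4$. This proves Claim 1. Claim 2 says that no four points $\xi_i$ lie on a circle or a line.

For Claim 3, note that the quadratic forms in $\nu(\xi)$ are the real-valued combinations of $\xi^j\bar\xi^l$ with $0\le j,l\le2$. This space has dimension $9$, whereas the forms have dimension $10$, so only the multiples of $Q$ vanish identically. Starting with $\xi_0=0$, we can choose nine points, each of which imposes a new linear condition on this space. Hence, the corresponding determinant is a nonzero polynomial, and Claim 3 follows.

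Now assume Claims 1–3, and mark the quantities of the second system with a tilde. Let $X$ have the rows $\nu(\xi_i)^T$, $0\le i\le N$, and set $B=XGX^T$. By (17), $B$ and $\tilde B$ have the same off-diagonal entries.

Given an index $i$, choose disjoint sets $I,J$ of four indices that avoid $i$. This is possible, since $N+1\ge9$. The block $B_{I,J}=\tilde B_{I,J}$ is nonsingular by Claims 1 and 2, and both matrices have rank at most four. Therefore,

$$B_{ii}=B_{i,J}B_{I,J}^{-1}B_{I,i}=\tilde B_{ii}.$$

Thus $B=\tilde B$, so that $X$ and $\tilde X$ have the same four-dimensional column space. Hence, $\nu(\tilde\xi_i)=L\nu(\xi_i)$ for a nonsingular real matrix $L$. The first row of $L$ is $(1,0,0,0)$, because both first columns consist of ones.

By Claim 3, $Q(L\nu)=\kappa Q(\nu)$ with $\kappa\ne0$. For $\nu_1=0$, this reads

$$(L\nu)_2^2+(L\nu)_3^2=\kappa(\nu_2^2+\nu_3^2).$$

So $L_{24}=L_{34}=0$, and the central $2\times2$ block of $L$ is a nonzero multiple of an orthogonal matrix. The points $\tilde\xi_i$ are therefore the images of the $\xi_i$ under a similarity of the plane. This similarity fixes the origin, since $\xi_0=\tilde\xi_0=0$. ■

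**Remark 5.7** The words "almost all" cannot be omitted. For any distinct nonzero eigenvalues, $V$ can be chosen so that $\|y^Hp(A)\|^2=\int_{-1}^1|p(\mathrm i\tau)|^2\,d\tau$ for all $p\in\mathcal P_{N-1}$. For such systems, the numbers (17) do not change when one eigenvalue $\lambda_j$ is replaced by $-\bar\lambda_j$, provided that the eigenvalues remain distinct. This is the zero-flipping ambiguity known from phase retrieval.

## 6 Real Linear Systems

Suppose that $\lambda_1,\dots,\lambda_N$ are real. All choices in Sections 4 and 5.1 can then be made in real arithmetic, by Lemma 4.4. Thus, Theorems 4.6, 5.1 and 5.2 hold with real systems and real subspaces.

In the proof of Theorem 4.8, each circle now has a real center and meets the real axis in two points. If a point is removed, it is the real point $t/s$. This gives an exact count.

**Corollary 6.1** *Fix a strict admissible table and real nonzero $\lambda_1,\dots,\lambda_N$. Let $\ell$ be the number of pairs $k,m\ge1$ with $k+m\le N$ and $f_{k-1,m}\ne f_{k,m-1}$. Up to orthogonal changes of coordinates, exactly $2^\ell$ real systems with real invariant flags have these data. For a generic table, this number is $2^{N(N-1)/2}$.*

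In this setting, the table and the ordered spectrum leave no continuous freedom. This is in contrast to a single curve, for which the Ritz values can still be varied [3].

The relation of Section 5.2 also becomes stronger. For a real system that satisfies Assumption 5.3 with real $\lambda_1,\lambda_2$, all quantities in (13) are real, and the sign of $u$ can be chosen so that $s=\sigma_0$. Therefore,

$$\frac{\lambda_1}{\lambda_2}=\frac{t_2-s}{t_1-s}=\frac{\pm\sigma_2-\sigma_0}{\pm\sigma_1-\sigma_0}$$

for some choice of the two signs. Four residual norms thus determine the ratio of the two eigenvalues up to at most four possibilities.

## 7 Examples

The following examples are exact.

### 7.1 An Upwind Matrix

Take $w_j=e_j$ and $g=N$ in (4). Then $b=\mathbf 1$ and $(Ax)_j=\lambda_j(x_j-x_{j+1})$ with $x_{N+1}=0$. For positive $\lambda_j$, this is an upwind discretization of a convection operator with variable speed. For $\mathcal Z_k=\operatorname{span}\{e_1,\dots,e_k\}$, Lemma 4.1 gives

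$$f_{k,m}=\sqrt{N-k-m},\qquad k+m\le N.$$

Each deflation vector saves exactly one iteration, whether its eigenvalue is tiny or large.

### 7.2 A Plateau

For $\delta>0$ and $\epsilon=\delta/\sqrt{1+\delta^2}$, consider

$$A=\begin{bmatrix}\lambda_1&\lambda_2&0\\0&\lambda_2+\lambda_3&\delta\lambda_3\\0&-\lambda_2/\delta&0\end{bmatrix},\qquad b=e_3,$$

with $\mathcal Z_1=\operatorname{span}\{e_1\}$ and $\mathcal Z_2=\operatorname{span}\{e_1,e_3-\delta e_2\}$. For all nonzero eigenvalues, the table is as follows.

| | $m=0$ | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|---|
| $k=0$ | $1$ | $1$ | $\epsilon$ | $0$ |
| $k=1$ | $1$ | $1$ | $0$ | $0$ |
| $k=2$ | $\epsilon$ | $0$ | $0$ | $0$ |

If $f_{1,1}$ is replaced by any number in $(0,1)$, the array still satisfies (C1) and (C2). However, it violates (C3), so no system produces it.

### 7.3 Curves that Depend on the Spectrum

Take three curves as in Theorem 5.4(b), with

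$$f_{N-2}=1,\qquad f_{N-1}=h^{(1)}_{N-2}=1/\sqrt2,\qquad h^{(2)}_{N-2}=1/2.$$

Then $\sigma_0=\sigma_1=1$ and $\sigma_2=\sqrt3$. By Theorem 4.6, each deflated curve can occur together with $(f_m)$ for every nonzero spectrum.

For $(\lambda_1,\lambda_2)=(1,-1)$, the numbers (15) are $1,\sqrt3,2$, and all three curves occur together. For $(\lambda_1,\lambda_2)=(1,2)$, they are $1,2\sqrt3,1$. In that case, no system with distinct eigenvalues produces the three curves, however nonnormal it is.

## 8 Conclusions

We have characterized the convergence curves of unrestarted D-GMRES along nested invariant subspaces. They are restricted only by monotonicity, by the termination indices, and by the rectangular shape of plateaus. The ordered nonzero spectrum can be chosen freely. For strict tables, all corresponding systems are parametrized by successive choices on circles, and the real systems with given real eigenvalues are counted exactly.

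For subspaces that are not nested, the eigenvalues re-enter in the final iterations. Under Assumption 5.3, two competing eigenvectors obey a triangle inequality. For almost every complex system of order at least eight, single and double deflations determine the spectrum up to scaling and conjugation.

The constructed matrices may be strongly nonnormal, and no bound on their conditioning is claimed. The tables that occur under such a bound, and the corresponding question for restarted D-GMRES, are left for future research.
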